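# A Short Proof of the Median-of-Means Bound for High-Dimensional Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimating a high-dimensional mean is delicate when the observations are both heavy-tailed and serially dependent. Xu, Luo, Guerrier, Li and Ke (2026) showed that the median-of-means estimator attains the max-norm rate $\sqrt{\log(n\vee d)/n}$ under two finite moments and geometric moment contraction. Their proof smooths the block indicators and then invokes a Bernstein inequality for dependent sequences. We give a self-contained proof, about one page long, that needs neither step. A block mean keeps a small second moment when it is weighted exponentially by the number of earlier inaccurate blocks, so the textbook argument for independent data still applies. We obtain the full theorem, with explicit constants and for every number of blocks, together with its consequence for autocovariance matrices. Under polynomially decaying dependence, the same argument removes a factor $\log n$ from their bound and weakens their decay condition.

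**Keywords:** Autocovariance matrix, Functional dependence measure, Geometric moment contraction, Heavy-tailed distribution, Median-of-means

**Mathematics Subject Classification (2020):** 62M10, 60E15

## 1 Introduction

When many time series are recorded together, a guarantee for all coordinates requires a very small failure probability for each one. Under heavy tails the sample mean cannot provide this at the sub-Gaussian rate. For independent data, several tail-robust estimators can (Catoni, 2012; Devroye et al., 2016; Lugosi and Mendelson, 2019). For time series, Zhang (2021) analyzed Huber-type estimators through a Bernstein-type inequality under the functional dependence measure of Wu (2005).

The median-of-means (MoM) estimator, which goes back to Nemirovsky and Yudin (1983), has a particularly short analysis for independent data. Call a block *bad* if its mean is far from the population mean. Chebyshev's inequality makes each block unlikely to be bad, and Chernoff's method makes it exponentially unlikely that half of the blocks are bad. Under dependence, the second step has been handled with additional tools. Lerasle and Oliveira (2011) used coupling for $\beta$- and $\phi$-mixing data. Lovas and Tukora (2026) used an inequality of Rio for $\alpha$-mixing data. These results do not cover the functional dependence setting, in which a process need not be mixing.

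That setting was treated by Xu et al. (2026). Their main result, Theorem 3.2, gives the optimal max-norm rate under geometric moment contraction of order two. Their proof, the only one we know, replaces the block indicators by Lipschitz approximations and computes the dependence measure of the resulting sequence. It then applies a Bernstein inequality derived from Theorem 4 of Xu et al. (2024), whose proof adapts the Cantor-set blocking argument of Merlevède et al. (2011). Most of the difficulty lies in this imported inequality.

This paper proves the theorem directly. We write each block mean as a sum of terms with finite memory. A term that looks back $h$ blocks is independent of all earlier blocks, and the $h$ intervening blocks can raise the number of bad blocks by at most $h$. Chernoff's method charges an exponential factor for ignoring them, and geometric decay pays for that factor. This yields Theorem 3.2 for the high-dimensional mean and Theorem 3.3 for autocovariance matrices. It also yields Theorem 3.1, which improves the polynomial-decay result of Xu et al. (2026). Our theorems carry the same numbers as theirs.

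Several ingredients are borrowed. The finite-memory expansion is the standard $m$-dependence approximation (Liu and Lin, 2009; Liu et al., 2013), and its terms are bounded by the coupling argument of Wu (2005). Jirak (2026) compares the moment generating functions of such approximations to obtain moderate deviation theorems. Deleting nearby terms from an exponential to gain independence is an old device (Tikhomirov, 1980; Janson, 1990), and Huang and Li (2024) bound a moment generating function by a one-step recursion for Markov chains. The reduction from autocovariances to means is that of Xu et al. (2026). Our contribution is the weighted second-moment bound (A.2) and its use in place of a concentration inequality.

Section 2 defines the model and the dependence measures. Section 3 states the results and compares the two proofs, and Section 4 concludes. Complete proofs are in the supplementary material that follows the references. The estimators are unchanged, so we refer to Xu et al. (2026) for numerical studies.

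### 1.1 Notation

We write $[n]=\{1,\dots,n\}$ and $a\vee b=\max(a,b)$, and $\operatorname{card}(A)$ for the size of a set $A$. The largest absolute entry of a vector $\boldsymbol x$ is $|\boldsymbol x|_\infty$, and that of a matrix $\mathbf A$ is $\|\mathbf A\|_{\max}$. For a real random variable $Z$, let $\|Z\|_q=(\mathbb E|Z|^q)^{1/q}$. A median of $k$ numbers is any value with at least $k/2$ of them on each side, ties included. Any measurable choice is allowed. The sample size satisfies $n\ge3$ throughout.

## 2 Preliminaries

This section recalls the framework of Xu et al. (2026).

### 2.1 Stationary Causal Time Series

Let $\{\epsilon_i\}_{i\in\mathbb Z}$ be i.i.d. random elements and put $\mathcal F_i=(\dots,\epsilon_{i-1},\epsilon_i)$. We observe $\mathbf X_1,\dots,\mathbf X_n$, where

$$
\mathbf X_i=(X_{i,1},\dots,X_{i,d})^\intercal=G(\mathcal F_i) \tag{2.1}
$$

for a measurable map $G$. The process is stationary, and its mean is denoted by $\boldsymbol\mu=(\mu_1,\dots,\mu_d)^\intercal$.

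### 2.2 Functional Dependence Measure

Let $X'_{i,j}$ be the value of $X_{i,j}$ after $\epsilon_0$ is replaced by an independent copy. Following Wu (2005), set

$$
\delta_{i,q,j}=\|X_{i,j}-X'_{i,j}\|_q,\qquad \Delta_{r,q,j}=\sum_{i\ge r}\delta_{i,q,j},\qquad i,r\in\mathbb Z .
$$

Since $\delta_{i,q,j}=0$ for $i<0$, we have $\Delta_{r,q,j}=\Delta_{0,q,j}$ for $r\le0$. Given $\nu>0$ and $\rho\in(0,1)$, the dependence adjusted norm (DAN) and the geometric moment contraction (GMC) norm are, respectively,

$$
\|X_\cdot\|_{q,\nu}=\max_{j\in[d]}\sup_{r\ge0}\,(r+1)^\nu\Delta_{r,q,j},
\qquad
\|X_\cdot\|_{q}=\max_{j\in[d]}\sup_{r\ge0}\,\rho^{-r}\Delta_{r,q,j}.
$$

## 3 Median-of-Means Estimation under Functional Dependence

Section 3.1 treats the mean vector, and Section 3.2 treats autocovariance matrices.

### 3.1 Tail-robust Mean Estimation

Fix the number of blocks $k\in[n]$ and let $m=\lfloor n/k\rfloor$, so that $m\ge n/(2k)$. For $s\in\mathbb Z$, let $B_s=\{(s-1)m+1,\dots,sm\}$. The MoM estimator $\hat{\boldsymbol\mu}$ has coordinates

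$$
\hat\mu_j=\operatorname{med}(\bar X^1_j,\dots,\bar X^k_j),\qquad \bar X^s_j=\frac1m\sum_{i\in B_s}X_{i,j}.
$$

The only property of the median that we use is the implication

$$
|\hat\mu_j-\mu_j|>a\quad\Longrightarrow\quad \operatorname{card}\{s\in[k]:|\bar X^s_j-\mu_j|>a\}\ge k/2. \tag{3.1}
$$

**Assumption 1** (Marginal moments). $\max_{j\in[d]}\|X_{0,j}\|_2<\infty$.

**Assumption 2** (Temporal dependence).

*(a)* $\|X_\cdot\|_{2,\nu}<\infty$ *for some* $\nu>1/2$.

*(b)* $\|X_\cdot\|_{2}<\infty$ *for some* $\rho\in(0,1)$.

We begin with polynomial decay.

**Theorem 3.1** (Low-dimension regime). *Let Assumptions 1 and 2(a) hold, and take $k=\lceil\log n\rceil$. There is a constant $c$, depending only on $\nu$, such that with probability at least $1-cd/n$,*

$$
|\hat{\boldsymbol\mu}-\boldsymbol\mu|_\infty\le126\,\|X_\cdot\|_{2,\nu}\sqrt{\frac{\log n}{n}} .
$$

For the same estimator and confidence level, Xu et al. (2026) require $\nu>1$ and obtain the rate $\sqrt{(\log n)^3/n}$. We turn next to the main theorem.

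**Theorem 3.2** (High-dimension regime). *Let Assumptions 1 and 2(b) hold. For every $k\in[n]$,*

$$
\mathbb P\left(|\hat{\boldsymbol\mu}-\boldsymbol\mu|_\infty>\frac{9\|X_\cdot\|_2}{1-\rho}\sqrt{\frac kn}\right)\le d\,e^{-(1-\rho)k/4}. \tag{3.2}
$$

*In particular, let $C_0\ge16/(1-\rho)$ and suppose that $k=\lceil C_0\log(n\vee d)\rceil\le n$. Then, with probability at least $1-(n\vee d)^{-3}$,*

$$
|\hat{\boldsymbol\mu}-\boldsymbol\mu|_\infty\le\frac{13\sqrt{C_0}}{1-\rho}\,\|X_\cdot\|_2\sqrt{\frac{\log(n\vee d)}{n}} . \tag{3.3}
$$

With $C_0$ depending only on $\rho$, (3.3) is Theorem 3.2 of Xu et al. (2026). Their statement has the same assumptions, restricts $k$ to $3\le k\le n/2$, and leaves the constants unspecified.

**Remark 3.1** (Comparison of the proofs). The original proof has four components:

1. a Lipschitz smoothing of the block indicators;
2. a bound on the functional dependence measure of the smoothed indicators;
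3. the maximal moment inequality of Wu (2007);
4. a Bernstein inequality without logarithmic loss for bounded GMC sequences, taken as a limiting case of the sub-Weibull inequality of Xu et al. (2024).

Here Lemma A.1 replaces the first and fourth components, and Lemma A.2 replaces the other two. Both lemmas are proved in full. Our proof of Theorem 3.2 takes for granted only the inequalities of Markov, Jensen and Minkowski, the orthogonality of martingale differences, and martingale convergence in $L_2$.

The saving is possible because the median does not need the number of bad blocks to concentrate around its expectation. That number only has to stay below $k/2$. We may therefore overestimate the chance of a bad block by a constant factor and compensate by enlarging the threshold $a$.

### 3.2 Tail-robust Autocovariance Matrix Estimation

For $0\le l<n$, the lag-$l$ autocovariance matrix is $\boldsymbol\Sigma_l=\mathbb E\mathbf H_{i,l}-\boldsymbol\mu\boldsymbol\mu^\intercal$, where $\mathbf H_{i,l}=\mathbf X_{i-l}\mathbf X_i^\intercal$. Let $\hat{\mathbf H}_l$ be the entrywise MoM estimator computed from $\{\mathbf H_{i,l}\}_{i=l+1}^n$ with $k$ blocks, and put

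$$
\hat{\boldsymbol\Sigma}_l=\hat{\mathbf H}_l-\hat{\boldsymbol\mu}\hat{\boldsymbol\mu}^\intercal .
$$

**Assumption 3.** $\omega_4:=\max_{j\in[d]}\|X_{0,j}\|_4<\infty$.

**Assumption 4.** $\|X_\cdot\|_4<\infty$ *for some* $\rho\in(0,1)$.

**Theorem 3.3** (Lag-$l$ autocovariance). *Let Assumptions 3 and 4 hold. Let $C_0\ge20/(1-\rho)$ and suppose that $k=\lceil C_0\log(n\vee d)\rceil\le n-l$. Then, with probability at least $1-2(n\vee d)^{-3}$,*

$$
\|\hat{\boldsymbol\Sigma}_l-\boldsymbol\Sigma_l\|_{\max}\le4\rho^{-l}\omega_4\|X_\cdot\|_4\,\eta+\|X_\cdot\|_4^2\,\eta^2,
\qquad
\eta=\frac{13\sqrt{C_0}}{1-\rho}\sqrt{\frac{\log(n\vee d)}{n-l}} .
$$

This is Theorem 3.3 of Xu et al. (2026) with explicit constants.

## 4 Conclusions

Under geometric moment contraction, the optimal MoM bound follows from the Chebyshev–Chernoff argument used for independent data. Dependence adds one orthogonal expansion and one application of Minkowski's inequality. The same two lemmas give the autocovariance bound, and they give the rate $\sqrt{\log n/n}$ under polynomial decay of any order $\nu>1/2$.

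# Supplementary material

Section A proves two lemmas, and Section B deduces the theorems from them. The proof of Theorem 3.2 does not use Theorem 3.1.

## A Technical Lemmas

The first lemma extends the Chebyshev–Chernoff argument to sums of finite-memory terms.

**Lemma A.1** (Counting bad blocks). *Let $\{\xi_s\}_{s\in\mathbb Z}$ be independent random elements. For $s\in[k]$, let $Y_s=\sum_{h\ge0}D_{s,h}$ in $L_2$, where $D_{s,h}$ is a measurable function of $(\xi_{s-h},\dots,\xi_s)$. Suppose that, for some $\lambda,V>0$,*

$$
\sum_{h\ge0}e^{\lambda h/2}\|D_{s,h}\|_2\le V\qquad\text{for all }s\in[k].
$$

*Then, for every $a>0$,*

$$
\mathbb P\big(\operatorname{card}\{s\in[k]:|Y_s|>a\}\ge k/2\big)\le\exp\left[-k\left\{\frac\lambda2-(e^\lambda-1)\frac{V^2}{a^2}\right\}\right]. \tag{A.1}
$$

*Proof of Lemma A.1.* Put

$$
W_s=\exp\Big(\frac\lambda2\sum_{r=1}^s\mathbb 1_{\{|Y_r|>a\}}\Big)\quad\text{for }s\in[k],\qquad W_s=1\quad\text{for }s\le0 .
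$$

These variables are bounded, and $W_{s-1-h}\le W_{s-1}\le e^{\lambda h/2}W_{s-1-h}$ for all $h\ge0$. Moreover, $W_{s-1-h}$ is a function of $\{\xi_r\}_{r<s-h}$, so it is independent of $D_{s,h}$. By Minkowski's inequality,

$$
\|W_{s-1}Y_s\|_2\le\sum_{h\ge0}\|W_{s-1}D_{s,h}\|_2\le\sum_{h\ge0}e^{\lambda h/2}\|W_{s-1-h}\|_2\|D_{s,h}\|_2\le V\|W_{s-1}\|_2 . \tag{A.2}
$$

Since $\mathbb 1_{\{|Y_s|>a\}}\le Y_s^2/a^2$, it follows that

$$
\mathbb EW_s^2=\mathbb E\big[W_{s-1}^2\{1+(e^\lambda-1)\mathbb 1_{\{|Y_s|>a\}}\}\big]\le\Big\{1+(e^\lambda-1)\frac{V^2}{a^2}\Big\}\,\mathbb EW_{s-1}^2 .
$$

Hence $\mathbb EW_k^2\le\exp\{k(e^\lambda-1)V^2/a^2\}$. The event in (A.1) is $\{W_k^2\ge e^{\lambda k/2}\}$, so Markov's inequality finishes the proof. $\square$

The second lemma is the standard expansion that puts block means in this form.

**Lemma A.2** (Expanding a block mean). *Let Assumption 1 hold, fix $j\in[d]$, and let $\xi_s=(\epsilon_t)_{t\in B_s}$. Then $Y_s:=\bar X^s_j-\mu_j$ is the sum in $L_2$ of orthogonal terms $D_{s,h}$, $h\ge0$, where $D_{s,h}$ is a function of $(\xi_{s-h},\dots,\xi_s)$ and*

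$$
\|D_{s,h}\|_2\le m^{-1/2}\Delta_{(h-1)m+1,2,j}\le m^{-1/2}\Delta_{h,2,j}. \tag{A.3}
$$

*Proof of Lemma A.2.* Let $\mathbb E_t=\mathbb E[\,\cdot\mid\epsilon_t,\epsilon_{t+1},\dots]$ and $Q_t=\mathbb E_t-\mathbb E_{t+1}$. We have $\mathbb E_{sm+1}Y_s=0$, and martingale convergence gives $\mathbb E_tY_s\to Y_s$ in $L_2$ as $t\to-\infty$. Thus $Y_s=\sum_{t\le sm}Q_tY_s$. The terms are martingale differences, hence orthogonal, and $Q_tY_s$ is a function of $\epsilon_t,\dots,\epsilon_{sm}$. Grouping them by blocks, define

$$
D_{s,h}=\sum_{t\in B_{s-h}}Q_tY_s .
$$

It remains to prove (A.3). Let $X^{(t)}_{i,j}$ be $X_{i,j}$ with $\epsilon_t$ replaced by an independent copy. Then $\mathbb E_{t+1}X_{i,j}=\mathbb E_tX^{(t)}_{i,j}$, so Jensen's inequality and stationarity give

$$
\|Q_tX_{i,j}\|_2=\big\|\mathbb E_t\big(X_{i,j}-X^{(t)}_{i,j}\big)\big\|_2\le\delta_{i-t,2,j}.
$$

For fixed $t\in B_{s-h}$, the lags $i-t$ with $i\in B_s$ are distinct and at least $(h-1)m+1$. Therefore $\|Q_tY_s\|_2\le m^{-1}\Delta_{(h-1)m+1,2,j}$. As $D_{s,h}$ is a sum of $m$ such orthogonal terms, the first inequality in (A.3) follows. The second is an equality for $h=0$, and it holds for $h\ge1$ because $(h-1)m+1\ge h$. $\square$

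## B Proofs of Theorems

In the first two proofs we fix $j\in[d]$ and take $\xi_s$, $Y_s$ and $D_{s,h}$ from Lemma A.2. We may assume that the dependence norm $K$ is positive, since otherwise (A.3) gives $Y_s=0$ almost surely.

*Proof of Theorem 3.1.* Let $K=\|X_\cdot\|_{2,\nu}$ and $b=K/\sqrt m$. Write $Y_s=Z_s+R_s$, where $Z_s=D_{s,0}+D_{s,1}$.

By (A.3), Lemma A.1 applies to $\{Z_s\}$ with $\lambda=4$ and $V=(1+e^2)b$. Take $a=62b$, which exceeds $e^2V$. Then

$$
\mathbb P\big(\operatorname{card}\{s\in[k]:|Z_s|>62b\}\ge k/2\big)\le e^{-k}\le1/n .
$$

By orthogonality and (A.3),

$$
\mathbb ER_s^2\le b^2\sum_{h\ge2}\{(h-1)m\}^{-2\nu}=c_\nu b^2m^{-2\nu},\qquad c_\nu=\sum_{h\ge1}h^{-2\nu}<\infty .
$$

Hence $\mathbb P(\max_{s\in[k]}|R_s|>b)\le c_\nu km^{-2\nu}$. Combining the two probability bounds with (3.1) and $m\ge n/(2k)$ gives

$$
\mathbb P(|\hat\mu_j-\mu_j|>63b)\le\frac1n+c_\nu k\Big(\frac{2k}n\Big)^{2\nu}\le\frac cn ,
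$$

where the last step uses $k\le2\log n$ and $2\nu>1$. Finally, $b\le2K\sqrt{\log n/n}$, and a union bound over $j$ proves the theorem. $\square$

*Proof of Theorem 3.2.* Let $K=\|X_\cdot\|_2$ and $\lambda=1-\rho$. Since $\rho\le e^{-\lambda}$, we have $e^{\lambda/2}\rho\le\sqrt\rho\le1-\lambda/2$. By (A.3),

$$
\sum_{h\ge0}e^{\lambda h/2}\|D_{s,h}\|_2\le\frac K{\sqrt m}\sum_{h\ge0}(e^{\lambda/2}\rho)^h\le\frac{2K}{\lambda\sqrt m}=:V .
$$

Apply Lemma A.1 with $a=3V$. Using (3.1) and $e^\lambda-1\le2\lambda$, which holds for $\lambda\in[0,1]$, we obtain

$$
\mathbb P(|\hat\mu_j-\mu_j|>3V)\le\exp\Big\{-k\Big(\frac\lambda2-\frac{2\lambda}9\Big)\Big\}\le e^{-\lambda k/4}.
$$

Since $m\ge n/(2k)$, we have $3V\le9K\lambda^{-1}\sqrt{k/n}$, and a union bound over $j$ gives (3.2). For the stated choice of $k$, we have $de^{-\lambda k/4}\le(n\vee d)^{-3}$ and $k\le2C_0\log(n\vee d)$, which gives (3.3). $\square$

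*Proof of Theorem 3.3.* We follow the reduction of Xu et al. (2026). Let $K=\|X_\cdot\|_4$, and note that $\Delta_{r,4,j}\le K\rho^r$ for every integer $r$, including negative $r$. The $d^2$-dimensional process $\{\mathbf H_{i,l}\}$ has the form (2.1) and has finite second moments. By Hölder's inequality,

$$
\|X_{i-l,j}X_{i,j'}-X'_{i-l,j}X'_{i,j'}\|_2\le\omega_4(\delta_{i-l,4,j}+\delta_{i,4,j'}),\qquad j,j'\in[d].
$$

Summing over $i\ge r$ shows that its GMC norm of order two is at most $2\rho^{-l}\omega_4K$. Also $\|X_\cdot\|_2\le K$.

Apply (3.2) to $\{\mathbf H_{i,l}\}$ with sample size $n-l$, and to $\{\mathbf X_i\}$ with sample size $n$. Outside an event of probability at most $(d^2+d)e^{-(1-\rho)k/4}\le2(n\vee d)^{-3}$,

$$
\|\hat{\mathbf H}_l-\mathbb E\mathbf H_{0,l}\|_{\max}\le2\rho^{-l}\omega_4K\eta
\qquad\text{and}\qquad
|\hat{\boldsymbol\mu}-\boldsymbol\mu|_\infty\le K\eta .
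$$

Since $|\boldsymbol\mu|_\infty\le\omega_4$, the second bound implies

$$
\|\hat{\boldsymbol\mu}\hat{\boldsymbol\mu}^\intercal-\boldsymbol\mu\boldsymbol\mu^\intercal\|_{\max}\le2\omega_4K\eta+K^2\eta^2 .
$$

Adding this to the first bound and using $\rho^{-l}\ge1$ proves the theorem. $\square$
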